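# Dry Friction Is Necessary for the Strong Convergence of the Inertial Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H$ be an infinite dimensional Hilbert space and $A:H\rightrightarrows H$ a maximal monotone operator with $\operatorname{dom}A=H$ and $0\in A(0)$. For a fixed step $\lambda>0$ and a convex potential $g$, we study the algorithm
$$(\mathcal A)\qquad (x_{n+2}-2x_{n+1}+x_n)/\lambda^2+A\big((x_{n+2}-x_{n+1})/\lambda\big)+\partial g(x_{n+2})\ni0 .$$
Cabot proved that the dry friction condition $0\in\operatorname{int}A(0)$ forces strong convergence. We prove the converse: if $0\notin\operatorname{int}A(0)$, there are a Lipschitz convex potential having a minimizer and initial data for which $(x_n)$ does not converge strongly. Hence no such operator guarantees strong convergence to a minimizer. For isotropic laws $A=\partial[\theta(|\cdot|)]$, we also show that weak convergence holds for all convex potentials having a minimizer if and only if $\int_0^1 r\,dr/\theta'(r)<+\infty$. Without isotropy, a strongly monotone Lipschitz law can produce unbounded iterates.

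*Key words and phrases.* Inertial proximal algorithm, maximal monotone operator, dry friction, strong convergence, weak convergence.

## 1. Introduction

In [9], Cabot introduced $(\mathcal A)$ as an implicit discretization of the damped oscillator
$$\ddot x(t)+A(\dot x(t))+\partial g(x(t))\ni0, \tag{1}$$
following the work of Adly-Attouch-Cabot [2] on dry friction. We call *friction law* any maximal monotone operator $A$ with $\operatorname{dom}A=H$ and $0\in A(0)$.

Two regimes are contrasted in [9]. For viscous friction, $A=\gamma I$, the iterates converge weakly to a minimizer of $g$ when there is one (Alvarez [3], Alvarez-Attouch [4]). For dry friction, $0\in\operatorname{int}A(0)$, they converge strongly, but the limit only satisfies $0\in A(0)+\partial g(x_\infty)$. The second regime has since led to a family of optimization methods, see [1].

It is natural to ask whether some other law combines the two advantages. One may think of a friction which vanishes extremely slowly with the speed, or which is almost dry outside a few directions, or which has a gyroscopic part. Our main result (Theorem 5.1) excludes all of them:

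*If $\dim H=\infty$ and the step is constant, then $(\mathcal A)$ converges strongly for all initial data and all Lipschitz convex potentials having a minimizer if and only if $0\in\operatorname{int}A(0)$.*

The operator $A$ need not be odd, homogeneous, continuous or a subdifferential.

The closest earlier results are the counterexamples of Baillon [6] for the gradient flow, Güler [10] for the proximal point algorithm and Hundal [12] for alternating projections. From these constructions we borrow the idea of turning slowly through an orthonormal sequence. They concern first order methods and rely on the Euclidean geometry of each step, which makes a slow quarter turn almost preserve the norm. Under a general friction law, a quarter turn may shrink the norm by a fixed factor.

Our argument has two parts. First, strong convergence for all potentials forces a non-dry law to be regular, in the sense of Definition 3.1, on a subspace of finite codimension. Second, for a regular law, the loss in a quarter turn from $a$ to $b$ is compensated by the gain in a quarter turn from $-b$ to $-a$. Ramsey's theorem, used as in Brunel-Sucheston [8], then provides an infinite chain of turns with bounded total loss.

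We also settle the question of weak convergence for the isotropic laws $A=\partial[\theta(|\cdot|)]$ of [9] (Theorem 5.2). For $A=\partial|\cdot|^p$ with $p>1$, [9] gives the estimate $(|x_{n+1}-x_n|)\in l^p$. We obtain weak convergence for all convex potentials having a minimizer exactly when $p<3$. This exponent is known to be critical for (1) in dimension one, see [11] and [5]. In higher dimension, the convergence analysis of [5] relies mainly on strong convexity or on the Kurdyka-Łojasiewicz property. We need neither.

Section 2 collects preliminary lemmas. Section 3 derives the properties that strong convergence imposes on $A$. Section 4 constructs non-convergent sequences for regular laws. The main theorems are proved in Section 5.

## 2. Algorithm $(\mathcal A)$. Preliminary lemmas

Replacing $A$ by $\lambda^2A(\cdot/\lambda)$ and $g$ by $\lambda^2g$, we assume that $\lambda=1$. We write $v_n=x_n-x_{n-1}$. The closed ball is denoted by $\mathbb B(x,r)$ and the orthogonal projection onto a closed subspace $F$ by $P_F$.

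We use the following classical facts [7]. A friction law is locally bounded, its graph is strong-weak closed, and its sum with any maximal monotone operator is maximal monotone. In particular, $A_F:=P_FA|_F$ is a friction law on $F$. We fix $r_0>0$ such that $A$ is bounded on $\mathbb B(0,r_0)$.

Let $g$ be a proper closed convex function on $F$. A *run of $g$ in $F$* is a sequence $(x_n)_{n\ge0}$ in $F$ such that, for $n\ge2$,
$$u_n\in A(v_n),\qquad \xi_n:=v_{n-1}-v_n-u_n,\qquad P_F\xi_n\in\partial g(x_n). \tag{2}$$
It exists and is uniquely determined by $x_0,x_1$, and we fix a choice of the $u_n$. The runs in $H$ are the sequences generated by $(\mathcal A)$. Set $E_n=\frac12|v_n|^2+g(x_n)$. Multiplying (2) by $v_n$ and passing to the limit in (2) give respectively the two assertions below (see [9, Propositions 4.1 and 3.1]).

**Proposition 2.1.** *(i) Every run satisfies $E_n+\langle u_n,v_n\rangle\le E_{n-1}$.*

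*(ii) If a run converges strongly to $y$, then $-P_Fu\in\partial g(y)$ for some $u\in A(0)$.*

**Lemma 2.1.** *Let $(x_n)$ be a run in $F$ of a Lipschitz convex function $g$. For all $N$ and $\delta>0$, there is $\varepsilon>0$ with the following property. Let $F'\supset F$ be a closed subspace with $|P_{F'\ominus F}u_n|\le\varepsilon$ for $2\le n\le N$, and let $\phi$ be convex and $\varepsilon$-Lipschitz on $F'$. Then the run $(x_n')$ of $g\circ P_F+\phi$ in $F'$ with the same initial data satisfies $|x_n'-x_n|\le\delta$ for $n\le N$.*

*Proof.* Set $e_n=x'_n-x_n$. Subtract the two equations and multiply by $e_n-e_{n-1}$. The monotonicity of $A$ and of $\partial(g\circ P_F)$ gives
$$|e_n-e_{n-1}|^2\le\big(|e_{n-1}-e_{n-2}|+2\varepsilon\big)|e_n-e_{n-1}|+2\operatorname{Lip}(g)\,|e_{n-1}|.$$
Since $e_0=e_1=0$, the result follows by induction. □

**Definition 2.1.** *A* state *is a run, in a finite dimensional subspace $F$, of a Lipschitz convex function $g:F\to\mathbb R_+$ having a zero, such that $E_1<r_0^2/2$. It is* sharp with zero set $K$ *if $K$ is closed and convex, $g=0$ on $K$, and $g\ge\kappa\,d(\cdot,K)$ for some $\kappa>0$. A state $(x_n')$ is an $(N,\delta)$-continuation of $(x_n)$ if $|x'_n-x_n|\le\delta$ for $n\le N$.*

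Every state satisfies $|v_n|\le r_0$. The next lemma removes the subspace constraints and allows us to iterate continuations.

**Lemma 2.2.** *For each $k$, let $(x_n^k)_n$ be a run of $g_k$ in some closed subspace, with $|v_n^k|\le r_0$, and let $z_k$ minimize $g_k$. Assume that $z_k\to z$ and $x_n^k\to x_n$ strongly, for each $n$. Then $(x_n)$ is a run in $H$ of a Lipschitz convex function minimized at $z$.*

*Proof.* The vectors $u_n^k,\xi_n^k$ are uniformly bounded, and $\gamma_n^k:=g_k(x_n^k)-g_k(z_k)$ lies between $0$ and $\langle\xi_n^k,x_n^k-z_k\rangle$. Along a diagonal subsequence, $u_n^k\rightharpoonup u_n\in A(v_n)$, $\xi_n^k\rightharpoonup\xi_n$ and $\gamma_n^k\to\gamma_n\ge0$.

Set $\ell_n(x)=\gamma_n+\langle\xi_n,x-x_n\rangle$. In the limit, the subgradient inequalities give $\ell_n(x_m)\le\gamma_m$ and $\ell_n(z)\le0$ for $m,n\ge2$. Hence $g=\max(0,\sup_n\ell_n)$ is Lipschitz, vanishes at $z$, and satisfies $\xi_n\in\partial g(x_n)$. □

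We shall study the following property.

$(\mathcal S)$ *Every run in $H$ of a Lipschitz convex function having a minimizer converges strongly.*

Under $(\mathcal S)$ every state converges, by Lemma 2.2 applied to a sequence that is constant in $k$.

**Remark 2.1.** Let $(x_n^k)_n$ be states whose potentials have zeros $z_k$ forming a convergent sequence. Suppose that $x^{k+1}$ is an $(N_k,2^{-k})$-continuation of $x^k$, where $N_k$ increases and may be chosen after $x^k$. The limit run then satisfies $|x_n-x_n^k|\le2^{1-k}$ for $n\le N_k$. In particular, $(\mathcal S)$ fails if we can always arrange that $x^{k+1}$ has two terms of index at least $N_k$ at distance at least $1$.

**Remark 2.2.** Assume $A(0)=\{0\}$. Then $u\rightharpoonup0$ when $u\in A(v)$ and $v\to0$. Hence, for $F$ finite dimensional, $P_F\xi_n$ is small whenever $v_{n-1}$ and $v_n$ are small. On the other hand, the subgradients of a sharp potential have norm at least $\kappa$ outside $K$. A sharp state therefore lies in $K$ once its energy is small. Note also that a convergent state has $E_n\to0$, by Proposition 2.1 (ii).

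The next inequality lets us steer a run along a prescribed line.

**Lemma 2.3.** *Let $\bar v\in F\setminus\{0\}$ and $\bar u\in A(\bar v)$. Let $\omega$ be a positive multiple of the distance to a line of $F$ parallel to $\bar v$, and set $W_n=\frac12|v_n-\bar v|^2+\omega(x_n)$. If*
$$P_F(\xi_n+\bar u)\in\partial\omega(x_n)+\zeta\quad\text{with}\quad\langle\zeta,v_n-\bar v\rangle\ge0,$$
*then $W_n\le W_{n-1}$.*

*Proof.* Multiply $v_n-v_{n-1}+(u_n-\bar u)+(\xi_n+\bar u)=0$ by $v_n-\bar v$. Then use the monotonicity of $A$, the convexity of $\omega$, and the orthogonality of $\partial\omega(x_n)$ to $\bar v$. □

We say that a nondecreasing function $\alpha\ge0$ has *finite stopping distance* if $\int_0 r\,dr/\alpha(r)<+\infty$, the integral being taken near $0$. This implies $\alpha(r)/r^2\to+\infty$ as $r\to0$. By comparison with the integral, the quantity
$$\mathcal L(r):=\sum_{j\ge0}\Big(r_j+\frac{r_j^2}{\alpha(r_j/64)}\Big),\qquad r_j=2^{-j}r,$$
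is then finite and tends to $0$ with $r$.

**Lemma 2.4.** *(i) Let $\alpha$ have finite stopping distance, and let $(\rho_n)_{n\ge N}$ be nonnegative and nonincreasing, with $\rho_N\le r$. Suppose that $\rho_n/32\le s_n\le\rho_n$ and $s_n\alpha(s_n)\le\rho_{n-1}^2-\rho_n^2$ for all $n$ in a set $I$ of indices larger than $N$. Then $\sum_Is_n\le\mathcal L(r)$.*

*(ii) Let $A(0)=\{0\}$, $|e|=1$ and $b(r)=\inf\{\langle u,e\rangle:u\in A(re)\}$. If a run of $g=0$ in $\mathbb Re$ with $\langle v_1,e\rangle>0$ is bounded, then $b$ has finite stopping distance.*

*Proof.* (i) Group the indices according to $r_j/2<\rho_n\le r_j$. The first index of a group contributes at most $r_j$. The others contribute at most $r_j^2/\alpha(r_j/64)$ in total.

(ii) Write $v_n=s_ne$. Since $s_{n-1}-s_n=\langle u_n,e\rangle$, the sequence $(s_n)$ is positive and nonincreasing, and by assumption it is summable. For $r>s_n$, monotonicity gives $b(r)\ge s_{n-1}-s_n$. Thus $\int_{s_n}^{s_{n-1}}r\,dr/b(r)\le s_{n-1}$, and we sum over $n$. □

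## 3. Properties of the friction law in case of strong convergence

Throughout this section, $\dim H=\infty$ and $(\mathcal S)$ holds.

### 3.1. The set $A(0)$

**Proposition 3.1.** *Either $0\in\operatorname{int}A(0)$ or $A(0)=\{0\}$.*

*Proof.* Assume that neither holds. The support function $\sigma\ge0$ of $A(0)$ is continuous and weakly lower semicontinuous, and its infimum on the unit sphere is $0$. By monotonicity,
$$\sigma(v_n)\le\langle u_n,v_n\rangle\le E_{n-1}-E_n. \tag{3}$$
Let $Z$ be the cone $\{\sigma=0\}$.

(i) We first rule out the existence of $u_0\in A(0)\setminus\{0\}$ and of unit vectors $e_k\perp u_0$ with $\langle e_k,e_l\rangle\ge0$ and $\sigma(e_k)<4^{-k}$. Given such vectors, set $t(x)=-\langle u_0,x\rangle$ and
$$g(x)=\sum_{k\ge1}4^{-k}\big(k\,t(x)-\langle e_k,x\rangle\big)_+ .$$
This function is convex, Lipschitz and minimized at $0$. The run with $x_0=x_1=-u_0/|u_0|^2$ has $t(x_1)=1$ and $E_1=4/9$. By (3), its limit $y$ satisfies $t(y)\ge5/9$.

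Choose $k$ with $k\,t(y)>|y|$. Then $g(y+se_k)\le g(y)-4^{-k}s$ for small $s>0$. Every $u\in-\partial g(y)$ therefore satisfies $\langle u,e_k\rangle\ge4^{-k}>\sigma(e_k)$. This contradicts Proposition 2.1 (ii).

(ii) Fix $u_0\in A(0)\setminus\{0\}$. If $Z=\{0\}$, unit vectors along which $\sigma\to0$ tend weakly to $0$. Projecting them, we obtain inductively an orthonormal sequence forbidden by (i). Hence $Z\ne\{0\}$. Applying (i) to constant sequences $(e_k)$, we find
$$\langle u,e\rangle<0\qquad\text{for all }u\in A(0)\setminus\{0\},\ e\in Z\setminus\{0\}. \tag{4}$$

Let $Q$ be a three dimensional subspace containing $u_0$ and a nonzero element of $Z$. By (4), the set $\{x\in Z\cap Q:\langle u_0,x\rangle=-1\}$ is nonempty and compact. Let $e$ be a point of maximal norm in this set, and let $f\in Q$ be a unit vector orthogonal to $u_0$ and $e$. Then the plane $P=\operatorname{span}(e,f)$ satisfies $Z\cap P=\mathbb R_+e$.

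(iii) Consider the states in $P$ whose potential is a function of $\langle x,f\rangle$ that vanishes exactly on a compact interval $I$ of positive length. Let $y$ be the limit of such a state. The vector $u$ of Proposition 2.1 (ii) is orthogonal to $e$, so $u=0$ by (4). Thus $\langle y,f\rangle\in I$ and $E_n\to0$.

Choose a compact interval $I'\subset I$ of positive length, at a distance $2\delta>0$ from $\langle y,f\rangle$. By compactness, there is $c>0$ such that $\sigma(h)\ge c$ whenever $h\in P$, $|h|\le1$ and $|\langle h,f\rangle|\ge\delta$. Take $N$ so large that $E_N<c$ and $|x_N-y|<\delta$.

Now add $\varepsilon\,d(\langle x,f\rangle,I')$ to the potential. For small $\varepsilon$, Lemma 2.1 shows that the new state $(x_n')$ is as close a continuation as we wish, and that it satisfies the same two inequalities. Its limit $y'$ has $\langle y',f\rangle\in I'$, while $\sigma(y'-x_N')<c$ by (3). Hence $|y'-x'_N|>1$.

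We iterate this construction. The midpoints of the nested intervals converge, so Remark 2.1 contradicts $(\mathcal S)$. □

### 3.2. The angle between friction and velocity

**Proposition 3.2.** *Assume $A(0)=\{0\}$. There are a closed subspace $L$ of finite codimension and $C\ge1$ such that*
$$|P_Lu|\le C\big(\langle u,v\rangle/|v|+|v|^2\big)\qquad\text{for all }v\in L,\ 0<|v|\le r_0,\ u\in A(v). \tag{5}$$

*Proof.* Assume the contrary. Consider a sharp state in $F$ with potential $g$ and zero set $\{z\}$, and let $N$ and $0<\delta\le1/16$ be given. We construct a sharp $(N,\delta)$-continuation with zero set $\{z'\}$, where $|z'-z|\le3\delta$, having a term of index larger than $N$ at distance at least $2$ from $z'$. Since this continuation converges to $z'$, iteration from the null run in $\{0\}$ contradicts $(\mathcal S)$, by Remark 2.1.

(i) *Preparing a controlled stop.* Increase $N$ so that $E_N$ is small. Choose a unit vector $e$ orthogonal to $F$ and to $u_2,\dots,u_N$. Set $F_1=F\oplus\mathbb Re$ and $t(x)=\langle x,e\rangle$. From now on, $(x_n)$ denotes the run in $F_1$, with the same initial data, of
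$$G=g\circ P_F+\eta\,(\delta-t)_+ .$$
For small $\eta>0$, Lemma 2.1 shows that it is an $(N,\delta/8)$-continuation whose energy at time $N$ is still small. We may thus assume that $|v_n|\le\delta/8$ for $n\ge N$ and, by Remark 2.2, that $P_Fx_n=z$ for $n>N$.

This run converges to a zero of $G$. So there is a first index $m$ with $t(x_m)\ge\delta/2$. We have $m\ge N+2$ and $t(x_m)<3\delta/4$, and $v_m$ is a positive multiple of $e$.

For $0<\tau<\delta/4$, set $z_1=x_m+\tau e$ and define on $F_1$
$$\psi(x)=g(P_Fx)+\max\big\{\tfrac\eta2\,t(z_1-x),\ t(x-z_1)\big\}.$$
The set $\partial\psi(z_1)=\partial g(z)+[-\eta/2,1]e$ does not depend on $\tau$. It contains $0$ and $v_m$ in its interior. Hence there is $\rho>0$ such that
$$\{0,v_m\}+h-P_{F_1}u\subset\partial\psi(z_1)\quad\text{whenever }h\in F_1,\ |h|\le\rho,\ u\in A(\mathbb B(0,\rho)). \tag{6}$$

Fix $\tau\le\rho/2$. For $2\le n\le m$, set $\ell_n(x)=G(x_n)-G(z_1)+\langle\xi_n,x-x_n\rangle$. Then
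$$\ell_n\le G-G(z_1)\ \text{ on }F_1,\qquad G(x_k)-G(z_1)\ge\psi(x_k)+\eta\tau/2\quad(k\le m). \tag{7}$$

(ii) *An oblique potential.* Let $L$ be the orthogonal complement of $F_1$, of $\xi_2,\dots,\xi_m$, and of one element $u^*\in A(\tau e)$. Take a pair $(\bar v,\bar u)$ violating (5) in $L$ with a very large $C$, and set
$$a=\langle\bar u,\bar v\rangle/|\bar v|,\qquad\varepsilon=(a+|\bar v|^2)/\delta^2 .$$
Since $\bar u$ is bounded, $\varepsilon$ is as small as we wish. Moreover $|P_L\bar u|\ge2\varepsilon$ and $a\le\varepsilon$. So there is a unit vector $f\in L$, orthogonal to $\bar v$, with $\langle\bar u,f\rangle=\varepsilon$.

In the plane $P=\operatorname{span}(\bar v,f)$, use orthonormal coordinates $(s,q)$ along $\bar v$ and $f$. Set $\bar p=(0,2\delta)$ and
$$\phi_1(p)=\varepsilon\delta-as-\varepsilon q+\tfrac\varepsilon2|q|,\qquad\phi(p)=\max\big\{\phi_1(p),\ \tfrac{\varepsilon\delta}{10}|p-\bar p|\big\}.$$
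The function $\phi$ is convex and $2\varepsilon$-Lipschitz, with $\phi(\bar p)=0$ and $\phi(0)=\varepsilon\delta$. On the rectangle $\Sigma=\{|s|\le2,\ |q|\le\delta/4\}$, the first term of the maximum exceeds $\varepsilon\delta/2$ and the second is less than $\varepsilon\delta/4$.

(iii) *Gluing.* On $F_1\oplus P$, define
$$g'=\max\{\psi\circ P_{F_1}+\phi\circ P_P,\ \ell_2,\dots,\ell_m\}.$$
By (7), each $\ell_n$ is nonpositive on $z_1+P$. So $g'$ is sharp with zero set $\{z'\}$, where $z'=z_1+\bar p$. When $\varepsilon\delta\le\eta\tau/2$, (7) also gives $g'(x_n)=\ell_n(x_n)$ for $2\le n\le m$, and $g'(x_1)\le G(x_1)$. Therefore the run of $g'$ is a state and coincides with $(x_n)$ up to time $m$.

We now identify its later terms. Set $p_m=0$, and let $p_{m+1}\in P$ solve
$$p+P_PA(\tau e+p)+\partial\phi(p)\ni0 .$$
Monotonicity and $u^*\perp P$ give $|p_{m+1}|\le2\varepsilon$. Let $(p_n)_{n\ge m}$ be the run of $\phi$ in $P$ with these initial data. Its energy is $O(\varepsilon)$, so its steps are $O(\sqrt\varepsilon)$.

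We claim that the run of $g'$ continues as $z_1+p_n$ for $n>m$. The $P$-component of (2) holds by construction. The $F_1$-components of the forces $\xi_n$ are
$$v_m-\tau e-P_{F_1}u_{m+1},\qquad\tau e-P_{F_1}u_{m+2},\qquad-P_{F_1}u_n\quad(n>m+2).$$
For small $\varepsilon$, they belong to $\partial\psi(z_1)$ by (6). Since the first term of the maximum defining $g'$ is active on $z_1+P$, the claim follows.

(iv) *The excursion.* We have $p_{m+1}\in\Sigma$ and $p_n\to\bar p\notin\Sigma$. As long as $p_n\in\Sigma$, Lemma 2.3 applies with $\omega=\frac\varepsilon2|q|$ and $\zeta=0$. It gives
$$\tfrac\varepsilon2|q_n|\le|\bar v|^2+5\varepsilon^2\le\varepsilon\delta^2+5\varepsilon^2,$$
so $|q_n|\le\delta/8+10\varepsilon$. For small $\varepsilon$, the first term outside $\Sigma$ thus still has $|q_n|<\delta/4$, and hence $|s_n|>2$. This term is at distance more than $2$ from $z'$. □

### 3.3. Regular laws

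**Definition 3.1.** *A friction law is* regular *if $A(0)=\{0\}$ and if, after decreasing $r_0$, there are $C\ge1$ and a nondecreasing function $\alpha$ with finite stopping distance such that, for all $u\in A(v)$, $u'\in A(v')$ with $|v|,|v'|\le r_0$,*

- (R1) $\ |u|\,|v|\le C\langle u,v\rangle$;
- (R2) $\ \alpha(|v|)\,|v|\le\langle u,v\rangle$;
- (R3) $\ |v'|\ge C|v|\ \Longrightarrow\ |u|\le C|u'|$.

**Proposition 3.3.** *If $A(0)=\{0\}$, the law $A_L$ given by Proposition 3.2 is regular.*

*Proof.* In this proof, all pairs belong to the graph of $A_L$. Let $v\ne0$ and $|u|\ge2C|v|^2$. By (5), $\langle u,v\rangle\ge|u||v|/(2C)$. If the unit vector $h\in L$ makes an angle at most $1/(4C)$ with $v$, then $\langle u,h\rangle\ge|u|/(4C)$. By monotonicity, every element of $A_L(v+sh)$, $s>0$, then has norm at least $|u|/(4C)$.

A step of this kind with $s=|v|$ can rotate $v$ by any angle up to $1/(8C)$, and it multiplies $|v|$ by a factor in $[1,2]$. So $m=\lceil8\pi C\rceil$ such steps, followed by a radial one, lead from $v$ to any $v'$ with $|v'|\ge2^{m+1}|v|$. With $C_1=(4C)^{m+1}$, the hypothesis $|u|\ge2C|v|^2$ propagates along this chain and we obtain
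$$C_1|v|\le|v'|\le r_0\quad\text{and}\quad|u|\ge C_1|v'|^2\quad\Longrightarrow\quad|u'|\ge|u|/C_1. \tag{8}$$

Fix a unit vector $e\in L$. By $(\mathcal S)$ and Lemma 2.4 (ii), the associated function $b$ has finite stopping distance, so $b(r)/r^2\to+\infty$. Applying (8) with $v=|v'|e/C_1$, we get, for small $v'\ne0$,
$$|u'|\ge b(|v'|/C_1)/C_1\ge2C|v'|^2 .$$
Together with (5), this gives (R1), and (R2) with $\alpha(r)=b(r/C_1)/(2CC_1)$. Finally, (R3) with constant $C_1$ follows from (8) if $|u|\ge C_1|v'|^2$, and from $|u'|\ge|v'|^2$ otherwise. □

## 4. Non-convergent runs under a regular law

In this section, $\dim H=\infty$ and $A$ is regular, with constant $C$. Property $(\mathcal S)$ is not assumed.

### 4.1. Length of a sharp state

**Lemma 4.1.** *There is $C_2$, depending only on $C$, such that every sharp state with constant $\kappa$ satisfies*
$$\sum_{n>N}|v_n|\le C_2\Big(E_N/\kappa+\mathcal L\big(\sqrt{2E_N}\big)\Big)\qquad(N\ge1).$$
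*In particular, it converges to a point of its zero set.*

*Proof.* Set $r=\sqrt{2E_N}$ and $r_j=2^{-j}r$. The sets $J_j=\{n>N:r_j/2<\sqrt{2E_n}\le r_j\}$ are intervals of integers. Their first elements contribute at most $\mathcal L(r)$ to the sum.

Call any other $n\in J_j$ *idle* if $|v_n|\le r_j/32$ and $|u_n|<\kappa/(2C)$. By (R2), Lemma 2.4 (i) and (R1), the non-idle steps have total length at most $\mathcal L(r)+2C^2E_N/\kappa$.

It remains to bound the idle steps. Let $m=\min J_j$ and $J=\{m+1,\dots,m'\}\subset J_j$. Let $h_n$ be $x_n$ minus its projection onto $K$. On $J_j$ we have $|h_n|\le g(x_n)/\kappa\le r_j^2/(2\kappa)$, and $|h_n-h_{n-1}|\le|v_n|$. Sum the inequalities $g(x_n)\le\langle v_{n-1}-v_n-u_n,h_n\rangle$ by parts:
$$\sum_Jg(x_n)\le\frac{r_j^3}\kappa+r_j\sum_J|v_n|+\sum_J|u_n||h_n| .$$
Call $n$ *heavy* if $|u_n|>\kappa/2$. Otherwise $|u_n||h_n|\le g(x_n)/2$. For an idle index,
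$$\tfrac12g(x_n)-r_j|v_n|\ge r_j^2\big(\tfrac1{16}-\tfrac1{4096}-\tfrac1{32}\big)\ge\tfrac1{40}r_j^2 .$$
Let $T$ be the number of idle indices in $J$, and $\Lambda$ the length of the other steps in $J$. We obtain
$$\frac{Tr_j^2}{40}\le r_j\Lambda+\frac{r_j^3}\kappa+\frac{r_j^2}{2\kappa}\sum_{\rm heavy}|u_n| .$$

Let $V\le r_j$ be the largest idle speed in $J$. By (R3), $V\le C|v_n|$ for every heavy $n$. Hence (R1) gives $V\sum_{\rm heavy}|u_n|\le C^2r_j^2/2$. The idle length in $J$ is therefore at most
$$VT\le40\big(\Lambda+(1+C^2)r_j^2/\kappa\big).$$
Summing over $j$ completes the proof. □

### 4.2. Moving the limit point

Let $P$ be a plane, $\nu\in P$ a unit vector, and $0<\varepsilon<\alpha(r_0)$. The sum of $A_P$ and the normal cone to $\mathbb B(0,r_0)\cap P$ has bounded domain, so it is surjective. By (R2), the normal term vanishes at a preimage of $\varepsilon\nu$. So there are $\bar v\in P\setminus\{0\}$ and $\bar u\in A(\bar v)$ with $P_P\bar u=\varepsilon\nu$ and $|\bar v|\le r_0$.

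Since $\alpha(|\bar v|)\le\varepsilon$, we have $|\bar v|^2/\varepsilon\to0$ as $\varepsilon\to0$. By (R1), both $w_\varepsilon=\bar v/\langle\nu,\bar v\rangle$ and $\bar u/\varepsilon$ have norm at most $C$. Along some sequence $\varepsilon\to0$, we thus have $w_\varepsilon\to w$ and $\bar u/\varepsilon\rightharpoonup f$. We call $(w,f)$ a *slow pair* attached to $(P,\nu)$. It satisfies
$$w\in P,\qquad P_Pf=\nu,\qquad\langle f,w\rangle=1,\qquad|w|,|f|\le C .$$

**Lemma 4.2.** *Consider a sharp state in $F$, with zero set $K$ and limit $y$. Let $Q$ be a subspace with $K\subset Q\subset F$, and $(w,f)$ a slow pair attached to a plane of $Q$. Assume that $q=y+tw$, with $t>0$, is interior to $K$ relative to $Q$. Let $K'\subset K$ be nonempty, compact and convex, with*
$$\mu:=\min_{x\in K'}\langle f,x-q\rangle>0 .$$
*Then, for all $N$ and $\delta$, there is a sharp $(N,\delta)$-continuation in $F$, with zero set $K'$, whose limit satisfies $|y'-q|\le C_3\,d(q,K')$. The constant $C_3$ depends only on $C$.*

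*Proof.* (i) *The potential.* Set $\Delta=d(q,K')$, so that $\mu\le C\Delta$, and set $\kappa'=\mu/(4C^2\Delta)$. Choose $\eta,\rho\in\,]0,1]$ such that
$$\eta\max_{x\in K'}|x-y|\le\mu/4,\qquad(C+1)\rho\le\mu/8,\qquad\mathbb B(q,2\rho)\cap Q\subset K,$$
and put $\vartheta=\eta\rho/12$.

Let $\varepsilon$ be small, in the sequence defining $(w,f)$, with associated pair $(\bar v,\bar u)$. Set $q_\varepsilon=y+tw_\varepsilon$ and $D=y+\mathbb Rw_\varepsilon$, and define on $F$
$$\phi_1(x)=\frac\mu2+\Big\langle\frac{\bar u}\varepsilon,q_\varepsilon-x\Big\rangle+\eta\,d(x,D),\qquad\phi_2(x)=\kappa'd(x,K'),$$
$$g'=g+\varepsilon\max\{\phi_1,\phi_2\}.$$
Since $F$ is finite dimensional, $P_F\bar u/\varepsilon\to P_Ff$, so $\phi_1\le0$ on $K'$ for small $\varepsilon$. Thus $g'$ is sharp with zero set $K'$ and constant $\varepsilon\kappa'$. By Lemma 2.1, its run, now denoted by $(x_n)$, is an $(N,\delta)$-continuation.

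Let $\mathcal T$ be the set of points of $F$ within $\rho$ of the half-line $q_\varepsilon-\mathbb R_+w_\varepsilon$. At a point $q_\varepsilon-sw_\varepsilon+h$ with $s\ge0$ and $|h|\le\rho$, we have
$$\phi_1\ge\mu/2+s-C\rho>\mu/4+s/4+\rho\ge\phi_2 .$$
In particular, $\mathcal T\cap K'=\emptyset$.

(ii) *Slowing down.* By Lemma 2.1 and Remark 2.2, there is $N_1$ such that, for all small $\varepsilon$,
$$|x_{N_1}-y|\le\vartheta/3,\qquad\mathcal L(|v_{N_1}|)\le\vartheta/3,\qquad x_n\in K\quad(n\ge N_1).$$
For $n>N_1$, multiplying (2) by $v_n$ gives
$$\tfrac12|v_{n-1}|^2-\tfrac12|v_n|^2\ge\big(\alpha(|v_n|)-(C+1)\varepsilon\big)|v_n| .$$
For small $\varepsilon$ we have $\alpha(\sqrt{\vartheta\varepsilon})\ge2(C+1)\varepsilon$. So $|v_n|\alpha(|v_n|)\le|v_{n-1}|^2-|v_n|^2$ as long as $|v_n|^2>\vartheta\varepsilon$. There is therefore a first $n_0\ge N_1$ with $|v_{n_0}|^2\le\vartheta\varepsilon$, and Lemma 2.4 (i) gives $|x_{n_0}-y|\le\vartheta$. Hence $x_{n_0}\in\mathcal T$ and $E_{n_0}=O(\varepsilon)$.

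(iii) *Sliding along $D$.* Let $n>n_0$ with $x_n\in\mathcal T$, and set $\omega=\varepsilon\eta\,d(\cdot,D)$. Then $P_F(\xi_n+\bar u)\in\partial\omega(x_n)+\zeta$ for some $\zeta\in\partial g(x_n)$.

Since $x_{n-1},x_n\in K$, we have $\langle\zeta,v_n\rangle\ge0$. For some $s>0$, the point $x_n+sw_\varepsilon$ lies in $\mathbb B(q,2\rho)\cap Q\subset K$, so $\langle\zeta,\bar v\rangle\le0$. Lemma 2.3 thus applies. Moreover $W_{n_0}\le3\vartheta\varepsilon$ for small $\varepsilon$, because $|\bar v|^2/\varepsilon\to0$.

The run converges to a point of $K'$, so it leaves $\mathcal T$. Let $m+1$ be the first index after $n_0$ at which it does. Then $W_m\le3\vartheta\varepsilon$, which gives $d(x_m,D)\le\rho/4$. Also $|v_{m+1}|\le\rho/4$ for small $\varepsilon$. The distance from $x_m$ to the half-line is thus larger than its distance to $D$, so it is attained at $q_\varepsilon$. Hence $|x_m-q_\varepsilon|\le\rho$, and
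$$E_m\le2W_m+|\bar v|^2+\varepsilon\phi_1(x_m)\le\varepsilon(7\vartheta+5\mu/8)\le\varepsilon\mu .$$
By Lemma 4.1, $|y'-x_m|\le C_2\big(4C^2\Delta+\mathcal L(\sqrt{2\varepsilon\mu})\big)$. Since $|x_m-q|\le2\rho\le C\Delta$, the conclusion follows for small $\varepsilon$. □

### 4.3. Quarter turns

Fix an orthonormal sequence $(e_i)$. For each plane $\operatorname{span}(e_i,e_j)$ and each unit vector of this plane, fix a slow pair.

Let $a,b\in\{\pm e_i\}$ be orthogonal, let $M\ge2$, and set $h=\pi/(2M)$. For $0\le i\le M$, define
$$\omega_i=\cos(ih)\,a+\sin(ih)\,b,\qquad\nu_i=-\sin(ih)\,a+\cos(ih)\,b .$$
The slow pair $(w_i,f_i)$ attached to $\nu_i$ has $w_i=\nu_i+\tau_i\omega_i$ with $|\tau_i|\le C$, and
$$\omega_{i-1}+(\sin h)\,w_i=(\cos h+\tau_i\sin h)\,\omega_i. \tag{9}$$
For large $M$, moving successively in the directions $w_1,\dots,w_M$ therefore leads from $a$ to $\Pi_M(a,b)\,b$, where
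$$\Pi_M(a,b)=\prod_{i=1}^M(\cos h+\tau_i\sin h).$$
We call this polygon the *quarter turn* from $a$ to $b$, and $f_1,\dots,f_M$ its *forces*. There are $M_0\ge2$ and $\Gamma\ge2$, depending only on $C$, such that for $M\ge M_0$ all the partial products lie in $[1/\Gamma,\Gamma]$.

Replacing $(a,b)$ by $(-b,-a)$ changes $\nu_i$ into $\nu_{M-i}$ and $\omega_i$ into $-\omega_{M-i}$. It thus changes $\tau_i$ into $-\tau_{M-i}$. This yields the key relation
$$\Pi_M(a,b)\,\Pi_M(-b,-a)=1+O(1/M),\qquad\text{uniformly in }a,b. \tag{10}$$

A sharp state is *aligned on $a$ with radius $\rho>0$* if its subspace is spanned by finitely many $e_i$, its limit is $\rho a$, and its zero set is $[0,R]a$ with $R\ge2\Gamma\rho$. The constant run $x_n=a$ of $d(\cdot,[0,2\Gamma]a)$ in $\mathbb Ra$ is an example.

**Lemma 4.3.** *For all $M\ge M_0$, $m\ge1$ and $\vartheta\in\,]0,1[$, there is $\beta>0$ with the following property. Consider a state aligned on $a_0$ with radius $\rho$, and let $N,\delta$ be given. Let $a_1,\dots,a_m\in\{\pm e_i\}$ have distinct and sufficiently large indices. Assume that every force $f$ of the quarter turn from $a_{k-1}$ to $a_k$ satisfies $|\langle f,a_l\rangle|\le\beta$ for $k<l\le m$. Then there is an $(N,\delta)$-continuation aligned on $a_m$ with radius*
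$$\rho'\ge(1-\vartheta)\,\rho\prod_{k=1}^m\Pi_M(a_{k-1},a_k).$$

*Proof.* Add $a_1,\dots,a_m$ to the subspace $F$, and replace $g$ by $g\circ P_F$. The new potential is sharp with the same constant. For large indices, the components of any given finite family of vectors $u_n$ along $a_1,\dots,a_m$ are small. By Lemmas 2.1 and 4.1, the new state is then as close a continuation as we wish, and its limit is within $\beta\rho$ of $\rho a_0$.

Consider the polygon which starts from $\rho a_0$ and performs the $m$ quarter turns, suitably rescaled. Denote its vertices by $p_{k,i}$ and its slow pairs by $(w_{k,i},f_{k,i})$, for $1\le k\le m$. The vertices of the $k$-th turn have norms in $[\Gamma^{-k}\rho,\Gamma^k\rho]$.

Set $R=4\Gamma^{m+1}\rho$, $R_1=2\Gamma\rho$, and $R_k=R$ for $k\ge2$. In $Q_k=\operatorname{span}(a_{k-1},\dots,a_m)$, let $K_{k,i}$ be the polytope defined by
$$0\le\langle x,a_{k-1}\rangle\le R_k,\qquad|\langle x,a_l\rangle|\le R\quad(l\ge k),\qquad\langle x,\nu_{k,j}\rangle\ge0\quad(1\le j\le i).$$
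Then $p_{k,i}\in K_{k,i}$, $K_{k,M}=K_{k+1,0}$ and $K_{m,M}=[0,R]a_m$. The current zero set lies in $Q_1$ and contains $K_{1,0}$.

Suppose that we have reached a state whose zero set lies in $Q_k$ and contains $K_{k,i-1}$. Suppose also that its limit $y$ satisfies $|y-p_{k,i-1}|\le\epsilon\rho$, where $\epsilon\ge\beta$ is small. By (9), $p_{k,i}=p_{k,i-1}+t_0w_{k,i}$ with $t_0=|p_{k,i-1}|\sin h$. Set
$$s=(mR+2C\rho)\,\epsilon,\qquad q=y+(t_0-s)w_{k,i}.$$
For $x\in K_{k,i}$, we have
$$\langle f_{k,i},x-q\rangle\ge-\beta mR+s-C\epsilon\rho>0 .$$

Next, $q$ is interior to $K_{k,i-1}$ relative to $Q_k$. Indeed, $|q-p_{k,i}|\le\epsilon\rho+Cs$, and all the constraints of $K_{k,i-1}$ hold at $p_{k,i}$ with a margin at least $\Gamma^{-m}\rho\sin h$, with one exception. When $i=M$, we have $\langle p_{k,M},a_{k-1}\rangle=0$, but then $\langle q,a_{k-1}\rangle\ge s-\epsilon\rho>0$.

Lemma 4.2 now gives a continuation with zero set $K_{k,i}$ and limit within $C_4\epsilon\rho$ of $p_{k,i}$. Here $C_4\ge1$, and the smallness required of $\epsilon$, depend only on $C,M,m$. After $mM$ such moves, the zero set is $[0,R]a_m$ and the limit is within $C_4^{mM}\beta\rho$ of $p_{m,M}$. It suffices to take $\beta$ small. □

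**Proposition 4.1.** *For a regular law, there is a run with $|v_n|\le r_0$, of a Lipschitz convex function minimized at $0$, which does not converge strongly.*

*Proof.* Recall Ramsey's theorem [14]: if the pairs, or the triples, of an infinite set are colored with finitely many colors, then some infinite subset is monochromatic. Combining it with a diagonal extraction, we may assume that for each $M\ge M_0$,
$$\Pi_M(e_i,e_j)\to\Pi_M\qquad\text{as }j>i\to\infty .$$
We shall construct successive continuations, aligned on vectors of increasing indices, whose radii are bounded away from $0$.

(i) Suppose that $\limsup_M\Pi_M\ge1$. For each $k\ge1$, choose $M_k$ and $j_k$ such that $\Pi_{M_k}(e_i,e_j)\ge1-2^{-k}$ for $j>i\ge j_k$. Start from a state aligned on $e_{j_1}$ with radius $1$. At stage $k$, apply Lemma 4.3 with $M=M_k$, $m=1$, $\vartheta=2^{-k}$, and $a_1=e_j$ for some large $j\ge j_{k+1}$. The condition on the forces is void. All the radii are at least $\prod_k(1-2^{-k})^2>0$.

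(ii) Suppose that $\limsup_M\Pi_M<1$. By (10), there are $M$ and $\gamma>1$ such that, after discarding finitely many indices,
$$\Pi_M(-e_j,-e_i)\ge\gamma\qquad\text{for all }j>i .$$
Choose $m$ with $\gamma^{m-1}\ge2\Gamma$, and let $\beta$ be given by Lemma 4.3 for $\vartheta=1/2$.

Say that $l\notin\{i,j\}$ is *bad* for $\{i,j\}$ if $|\langle f,e_l\rangle|>\beta$ for some force $f$ of a quarter turn of order $M$ in $\operatorname{span}(e_i,e_j)$. By Bessel's inequality, each pair has at most $4MC^2/\beta^2$ bad indices. Color each triple by recording which of its smallest, middle and largest elements are bad for the other two. In an infinite monochromatic set no element of a triple is bad, since otherwise some pair would have arbitrarily many bad indices. We keep only the indices of such a set.

At each stage, apply Lemma 4.3 with $a_k=-e_{i_k}$, where $i_1>i_2>\dots>i_m$ are large. The first quarter turn has factor at least $1/\Gamma$, and each of the others has factor at least $\gamma$. Hence
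$$\rho'\ge\tfrac12\,\Gamma^{-1}\gamma^{m-1}\rho\ge\rho .$$

In both cases, the limits $y_k$ of the successive states are pairwise orthogonal and $\inf_k|y_k|>0$. All the potentials vanish at $0$. Choosing each $N_k$ large in Remark 2.1, we obtain a run with $|x_{N_k}-y_k|\to0$. It is not a Cauchy sequence. □

## 5. Convergence results

### 5.1. Main result

**Theorem 5.1.** *Let $H$ be an infinite dimensional Hilbert space and $\lambda>0$. Let $A:H\rightrightarrows H$ be maximal monotone, with $\operatorname{dom}A=H$ and $0\in A(0)$. The following assertions are equivalent.*

*(i) $0\in\operatorname{int}A(0)$.*

*(ii) For every proper closed convex function $g$ which is bounded from below, every sequence generated by $(\mathcal A)$ satisfies $(|x_{n+1}-x_n|)\in l^1$.*

*(iii) For every Lipschitz convex function $g:H\to\mathbb R$ having a minimizer, every sequence generated by $(\mathcal A)$ converges strongly.*

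*Proof.* The implication (i) ⇒ (ii) is Cabot's [9, Theorem 4.1 (i)]: under (i), $\langle u_n,v_n\rangle\ge c|v_n|$ for some $c>0$, and Proposition 2.1 (i) applies. The implication (ii) ⇒ (iii) is clear.

Assume that (iii), which is $(\mathcal S)$, holds and that (i) fails. Proposition 3.1 gives $A(0)=\{0\}$. By Proposition 3.3, $A_L$ is regular on a closed subspace $L$ of finite codimension. Proposition 4.1, applied in $L$, provides a run in $L$ with $|v_n|\le r_0$ which does not converge strongly, and whose potential has a minimizer. By Lemma 2.2, it is also a run in $H$ of a Lipschitz convex function having a minimizer. This contradicts (iii). □

**Corollary 5.1.** *Let $\dim H=\infty$ and $\lambda>0$. There is no friction law for which $(\mathcal A)$ converges strongly to a minimizer for all initial data and all Lipschitz convex potentials having a minimizer.*

*Proof.* Such a law would satisfy $0\in\operatorname{int}A(0)$. But then, for $g=\varepsilon|\cdot|$ with $\varepsilon$ small, every constant sequence solves $(\mathcal A)$. □

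The construction also shows that a mild anisotropy can destroy weak convergence.

**Example 5.1.** On $H=l^2$, let $A(v)_i=v_i$ if $v_i\ge0$, and $A(v)_i=2v_i$ if $v_i<0$. This law is the gradient of a strongly convex function, and it is Lipschitz. It is regular for every $\lambda$.

For the canonical basis and $\nu=-\sin s\,e_i+\cos s\,e_j$ with $0\le s\le\pi/2$, the vector $w$ is parallel to $-\frac12\sin s\,e_i+\cos s\,e_j$. Hence
$$\tau(s)=\frac{\sin s\cos s}{1+\cos^2s},\qquad\lim_{M\to\infty}\Pi_M(e_i,e_j)=\exp\int_0^{\pi/2}\tau(s)\,ds=\sqrt2 .$$
Apply Lemma 4.3 repeatedly, with $m=1$, a fixed large $M$ and a fixed small $\vartheta$. The radii tend to infinity. By Remark 2.1, $(\mathcal A)$ generates an *unbounded* sequence for some Lipschitz convex potential minimized at $0$.

### 5.2. Weak convergence in the case $A=\partial[\theta(|\cdot|)]$

**Theorem 5.2.** *Let $H\ne\{0\}$ be a Hilbert space and $\lambda>0$. Let $\theta:\mathbb R_+\to\mathbb R$ be convex, nondecreasing and of class $\mathcal C^1$, and take $A=\partial[\theta(|\cdot|)]$. The following assertions are equivalent.*

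*(i) $\int_0^1r\,dr/\theta'(r)<+\infty$.*

*(ii) For every proper closed convex function $g$ having a minimizer, every sequence generated by $(\mathcal A)$ converges weakly.*

*If they hold and $\theta'(0)=0$, the limit minimizes $g$.*

*Proof.* Condition (i) is unaffected by the reduction to $\lambda=1$. If it fails, then $\theta'(0)=0$, and Lemma 2.4 (ii) gives an unbounded run of $g=0$ on a line. By isotropy this is a run in $H$, so (ii) fails.

Assume (i). If $\theta'(0)>0$, the run has finite length. So let $\theta'(0)=0$, $\alpha=\theta'$ and $\min g=0$. We may assume that $0<E_n<+\infty$ for all $n\ge1$, since the run is stationary once $E_n=0$. Set $R=\sqrt{2E_1}$.

*Step 1: the fast steps have finite length.* Set $m_n=\max(|v_{n-1}|,|v_n|)$, and call $n$ *active* if $m_n^2>E_n/3$. By Lemma 2.4 (i) with $\rho_n=\sqrt{2E_n}$, the speeds $|v_k|$ such that $|v_k|^2>E_k/4$ are summable. If $n$ is active and $E_n\ge\frac34E_{n-1}$, then $m_n$ is such a speed. For the other active indices, $m_n\le\sqrt{2E_{n-1}}$, and these bounds decrease geometrically. Therefore
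$$S:=\sum_{n\ \rm active}m_n<+\infty .$$

*Step 2: the outward motion is summable.* Let $z$ be a minimizer and $q_n=\langle x_n-z,v_n\rangle$. Write $u_n=\gamma_nv_n$, with $\gamma_n=\alpha(|v_n|)/|v_n|$ when $v_n\neq0$ and $\gamma_n=0$ otherwise. From (2),
$$q_n-q_{n-1}\le-\gamma_nq_n+|v_n||v_{n-1}|-g(x_n). \tag{11}$$
Fix $N$, and set $D=1+\max_{n\le N}|x_n-z|$ and $\pi_n=(q_n)_+/D$. Then $\pi_n\le|v_n|\le R$ for $n\le N$. Define
$$\psi(y)=\sup_{y\le r\le R}\frac r{\alpha(r)},\qquad\Psi_n(\pi)=\int_0^\pi\Big(1+\min\Big\{\psi(y/2),\frac{2Dy}{E_n}\Big\}\Big)dy .$$
With $R_j=2^{-j}R$, we have $\psi(y)\le\sum_{R_j\ge y}R_j/\alpha(R_j/2)$. So $\psi$ is integrable by (i), and $\Psi_n(R)\le S'$ for a constant $S'$ independent of $n$ and $N$. The integrand of $\Psi_n$ is nondecreasing in $n$.

Suppose that $n$ is not active. We claim that
$$\pi_n\le\Psi_n(\pi_{n-1})-\Psi_n(\pi_n). \tag{12}$$
This is clear if $\pi_n=0$. Otherwise, (11) gives
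$$\pi_{n-1}-\pi_n\ge\frac{\pi_n}{\psi(\pi_n)}+\frac{E_n}{2D}.$$
If $\pi_{n-1}\ge2\pi_n$, then (12) holds because the integrand is at least $1$. If $\pi_{n-1}<2\pi_n$, the integrand is at least $\min\{\psi(\pi_n),2D\pi_n/E_n\}$ on $[\pi_n,\pi_{n-1}]$, and (12) follows again.

Suppose now that $n$ is active. By (11), $(\pi_n-\pi_{n-1})_+\le\min\{|v_n|,|v_n||v_{n-1}|/D\}$. Using $|v_n|^2\le2E_n$, we get
$$\Psi_n(\pi_n)-\Psi_n(\pi_{n-1})\le(\pi_n-\pi_{n-1})_+\Big(1+\frac{2D|v_n|}{E_n}\Big)\le5m_n .$$
So (12) holds with an additional term $6m_n$ on the right.

We sum these inequalities and use $(\Psi_n-\Psi_{n-1})(\pi_{n-1})\le(\Psi_n-\Psi_{n-1})(R)$. This gives
$$\sum_{n=2}^N(q_n)_+\le(S'+6S)\,D. \tag{13}$$

*Step 3: conclusion.* Since $|x_n-z|^2-|x_{n-1}-z|^2\le2q_n$, (13) gives
$$(D-1)^2\le\max(|x_0-z|^2,|x_1-z|^2)+2(S'+6S)D .$$
So $D$ is bounded independently of $N$. Then $\sum(q_n)_+<+\infty$, and $|x_n-z|$ converges for every minimizer $z$.

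By Proposition 2.1 (i), $v_n\to0$. Hence $u_n\to0$ and $\xi_n\to0$ strongly, and every weak cluster point of $(x_n)$ minimizes $g$. Opial's lemma [13] yields weak convergence. □

**Corollary 5.2.** *Let $\dim H=\infty$, $\lambda>0$ and $A=\partial|\cdot|^p$ with $p\ge1$. Consider $(\mathcal A)$ for all initial data and all proper closed convex potentials having a minimizer. It always converges strongly if and only if $p=1$. It always converges weakly if and only if $p<3$.*

**Further remarks. Open questions.** The potentials constructed here are Lipschitz, and we claim no further smoothness. In Sections 3 and 4 we used the fact that an implicit step can reach the zero set of a sharp potential exactly. So we have not proved the analogue of Theorem 5.1 for the continuous system (1), and we have not treated an arbitrary prescribed sequence of variable steps. Finally, Theorem 5.2 and Example 5.1 leave open the description of the anisotropic laws which guarantee weak convergence in infinite dimension.
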